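# Random Boolean Games: Inferring Agents' Goals Without Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

A PRINCIPAL who taxes the agents of a Boolean game and observes equilibria can infer the agents' goals if it may also *inhibit* agents, that is, make them disregard their goals. This power is indispensable in the worst case. We show that it is unnecessary for random games. Each of $n$ agents controls a fixed number of variables and has a random goal over its own variables and those of $k$ randomly chosen agents. The PRINCIPAL knows which variables occur in each goal, and we assume $k\to\infty$ and $k=o(n)$. With high probability, random taxation schemes chosen in advance reveal all but $o(n)$ goals, however the agents select among equilibria. They reveal every goal when each goal has at least $(1+\varepsilon)\log_2\log_2 n$ variables of other agents. Below $\log_2\log_2 n-O(1)$ such variables, no taxation schemes can do so. The number of queries is optimal up to a factor $O(k+\log n)$. For goals that are random polynomials of sufficiently large constant degree, with $k\ge\log_2 n$, it is polynomial and optimal up to a constant factor.

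## 1 Introduction

In a Boolean game [Harrenstein *et al.*, 2001], each agent sets some Boolean variables and wants a formula, its goal, to be true. Costs matter to an agent only when its goal is not at stake. An external PRINCIPAL who knows the goals can use taxes to steer the game towards desirable equilibria [Wooldridge *et al.*, 2013]. Adiga *et al.* [2020] asked whether taxes can also be used to find out what the goals are.

They identified two obstacles. A taxed game may have no pure Nash equilibrium (NE), and if it has several, the agents may keep choosing an uninformative one. To remove these obstacles, they let the PRINCIPAL inhibit agents. Their algorithms inhibit all agents outside a set whose goals share no variables, so the remaining agents do not interact. They acknowledge that this much control appears unrealistic, and they justify it by games in which taxes alone reveal too little.

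We ask whether such games are typical, and we show that over a wide range of parameters they are not. Fix a game drawn at random, leave all agents free to pursue their goals, and impose a random tax. We prove that the NE is then unique with constant probability. We also prove that, unless the goals involve very few variables, these unique equilibria lead every agent through every entry of its truth table.

### 1.1 Summary of Results

Each agent controls $d$ variables, where $d$ is a constant. Its goal involves these variables and those of $k$ uniformly chosen agents, so it has $w=d(k+1)$ variables. The PRINCIPAL knows which variables they are. All positive results assume $k\to\infty$ and $k=o(n)$, and hold with probability tending to 1 (w.h.p.). Unless stated otherwise, the truth table entries are independent and identically distributed. Logarithms are to base 2.

**Existence and spread of unique equilibria.** Call an agent *exposed* if, for every entry of its table, a random tax has probability at least $2^{-w}/4$ of producing a unique NE that reveals this entry. We show that all but $o(n)$ agents are exposed, and that all are exposed if $dk\ge(1+\varepsilon)\log\log n$ (Section 3).

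**Goal inference algorithms.** With no inhibition and no adaptivity, $O(w2^w)$ queries infer all but $o(n)$ goals. If $dk\ge(1+\varepsilon)\log\log n$, then $O(2^w(w+\log n))$ queries infer all of them. If $k\ge\log n$ and the goals are random polynomials over $\mathbb F_2$ of a sufficiently large constant degree $\ell$, then $O(k^\ell)$ queries and polynomial time suffice (Section 4).

**A sharp threshold and lower bounds.** If $dk\le\log\log n-C$ for a suitable constant $C$, then w.h.p. no collection of taxation schemes determines all goals. The same is true when $k/n$ is close to 1. Even a PRINCIPAL who can inhibit agents needs $\Omega(2^w)$ queries for random tables and $\Omega(k^\ell)$ for random polynomials (Section 5).

**Inference with limited information.** If agents do not report whether they achieved their goals, the bounds for random tables still apply to learning the agents' best responses under every taxation scheme (Section 6).

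### 1.2 Related Work

The query model is due to Adiga *et al.* [2020]. Their method uses $\chi q^*$ queries, where $q^*$ queries suffice for one goal and $\chi$ is the chromatic number of the graph joining agents whose goals share a variable. Wooldridge *et al.* [2013] and Levit *et al.* [2013] design taxes that create desired or stable outcomes. Harrenstein *et al.* [2014] study equilibria that no tax can remove. Our networks correspond to the dependency graphs of Bonzon *et al.* [2007].

Other work on learning games uses different kinds of access. Fearnley *et al.* [2015] query payoffs at arbitrary profiles. Zhang *et al.* [2025] use payments that can outweigh the agents' utilities, which a tax in a Boolean game cannot do. Honorio and Ortiz [2015] and Ghoshal and Honorio [2017] recover equilibrium sets under assumptions on the distribution of the observed profiles. Here the required property of that distribution has to be proved.

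The number of pure NE of a random game often has a Poisson limit; see Rinott and Scarsini [2000]. The closest result is by Daskalakis *et al.* [2011], who prove such a limit on undirected graphs with logarithmic expansion. Marcus *et al.* [2026] study the related number of fixed points of sparse random Boolean networks. These results describe a freshly drawn instance. Inference requires a statement about one fixed game under varying taxes, valid simultaneously for all $n2^w$ table entries.

We borrow two observations from Daskalakis *et al.*: two profiles are dependent only through agents that see the same neighborhood in both, and an agent that acts differently in two equilibria must see a difference between them. We also use a high-temperature expansion (see [Friedli and Velenik, 2017]) and the unique-neighbor argument familiar from expander codes [Sipser and Spielman, 1996].

## 2 Definitions and Preliminaries

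**Components of a Boolean game.** The set of agents is $V=\{1,\dots,n\}$. An action of an agent is an element of $\Sigma=\{0,1\}^d$, and we put $\sigma=2^d$. A **profile** is an element of $\Sigma^V$. Agent $i$ **reads** a set $N(i)$ of $k\ge1$ other agents. These sets form the **network**, and $N(A)=\bigcup_{i\in A}N(i)$.

The goal $\gamma_i$ is a table of $2^w$ bits $\gamma_i(a,z)$, where $a\in\Sigma$ is the action of $i$ and $z\in\Sigma^k$ lists the actions of $N(i)$ in increasing order of agents. **Row** $z$ of the table is the set $R_i(z)=\{a:\gamma_i(a,z)=1\}$.

**Taxation queries and Nash equilibrium.** A taxation scheme assigns a nonnegative cost to each value of each variable, and costs add up. The best responses of agent $i$ to $z$ are the cheapest actions in $R_i(z)$, or the cheapest in $\Sigma$ if $R_i(z)$ is empty. An inhibited agent simply takes a cheapest action in $\Sigma$. An NE is a profile in which every agent plays a best response.

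**Response to a query.** If there is no NE, the PRINCIPAL learns only this fact. Otherwise it sees an NE, selected arbitrarily, and learns which uninhibited agents achieved their goals.

**Definition 1 (Random games).** Fix $d\ge1$ and $p\in(0,1)$. The sets $N(i)$ are independent and uniform among the $k$-subsets of $V\setminus\{i\}$. The tables are independent of each other and of the network, and each entry equals 1 with probability $p$. The game is **fully random** if the entries within each table are independent. It is **$q$-wise random** if any $q$ entries within a table are independent.

For $p=1/2$, a fully random game is uniform among all games with parameters $n,d,k$.

**Definition 2 (Target schemes).** For a **target** $t\in\Sigma^V$, the scheme $\tau_t$ charges agent $i$ nothing for setting its $s$-th variable as in $t_i$, and $2^{s-1}$ for setting it the other way.

For $d=1$ these are the $\{0,1\}$-taxation schemes used by Adiga *et al.* [2020]. Under $\tau_t$, different actions have different costs. Hence an agent with row $R$ and target $c$ has a unique best response $b(R,c)$. Put $f_i(z,c)=b(R_i(z),c)$. Then $x$ is an NE for $t$ exactly when $x_i=f_i(x_{N(i)},t_i)$ for all $i$.

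An NE $x$ for $t$ **displays** the entry $(a,z)$ of agent $i$ if $t_i=a$ and $x_{N(i)}=z$. In that case
$$\gamma_i(a,z)=1\iff x_i=a\text{ and }i\text{ achieves its goal}.\tag{1}$$

**Challenges for inference without inhibition.** The PRINCIPAL chooses $t_i$, but it cannot choose $x_{N(i)}$.

**Example 1.** Let $d=1$ and $p=1/2$. An agent follows its target if its row is $\emptyset$ or $\{0,1\}$, and ignores the tax otherwise. At any given profile, about half of the agents are therefore beyond the PRINCIPAL's influence. □

**Example 2.** Take any game and any profile $x$. Change one row of each table so that $R_i(x_{N(i)})=\{x_i\}$. Now $x$ is an NE under every taxation scheme, and the agents can return it forever. Thus changing a $\sigma^{-k}$ fraction of each table can always defeat inference. □

### 2.1 Additional Definitions

From here through Section 3, $k\to\infty$, $k=o(n)$ and $n$ is large. Implied constants may depend on $d$, $p$ and the constant $\zeta$ introduced below.

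For a random row $R$, let $K(c,a)=\Pr[b(R,c)=a]$. This number is positive and depends only on $c\oplus a$, so the matrix $K$ is doubly stochastic. Let $\kappa>0$ and $\rho<1$ be its smallest and largest entries.

Put $\theta=k^{-1/3}$ and $h=\lceil\sqrt\theta\,n\rceil$. Two profiles are **close** if they differ at fewer than $\theta n$ agents. The number $U$ of profiles close to a given one satisfies
$$U\le(e\sigma/\theta)^{\theta n}=e^{o(n)}.$$
A tuple of profiles is **separated** if no two of its members are close. An NE is **isolated** if no other NE for the same target is close to it.

Let $\mathcal D$ be the set of $\Delta\in\Sigma^V$ whose support $D=\{j:\Delta_j\ne0\}$ has $1\le|D|<\theta n$ and is such that every member of $D$ reads a member of $D$. Best responses are unique, so the difference $x\oplus x'$ of two distinct close NE for the same target lies in $\mathcal D$. Let $\mathrm{Rd}(\Delta)$ be the set of agents outside $D$ that read a member of $D$.

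**A Preliminary Lemma.** We need four properties of the network.

**Lemma 1.** *For each $\zeta\in(0,1/4]$ there is $\delta\in(0,1/4]$ such that the following hold w.h.p.*

- *(N1) If $|A|\le\delta n/k$, then $|N(A)\setminus A|\ge(1-\zeta/16)k|A|$.*
- *(N2) If $|D|\ge\theta n$, then fewer than $\theta n$ agents read no member of $D$.*
- *(N3) $\sum_{A:\,A\subseteq N(A)}k^{-2|A|}=1+o(1)$.*
- *(N4) $\sum_{\Delta\in\mathcal D}\rho^{\min(h,|\mathrm{Rd}(\Delta)|)/2}=o(1)$.*

**Proof.** (N1) Let $|A|=\ell\ge1$ and $u=k\ell/n\le\delta$. Reveal the $k\ell$ choices made by members of $A$ one at a time. Each falls in $A$ or repeats an earlier choice with conditional probability at most $4u$. So $A$ violates (N1) with probability at most $2^{k\ell}(4u)^{\zeta k\ell/16}$, which is at most $u^{\zeta k\ell/32}$ if $\delta$ is small. There are at most $(ek/u)^\ell$ sets of size $\ell$. The failure probability is at most $\sum_{\ell\ge1}(ek\delta^{\zeta k/32-1})^\ell=o(1)$.

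(N2) Agents miss a given $D$ independently, each with probability at most $e^{-k\theta/2}$. A union bound over $D$ and the set of agents missing it gives $4^ne^{-k\theta^2n/2}=o(1)$.

(N3) Choosing a reader in $A$ for each member shows that a set of size $\ell$ satisfies $A\subseteq N(A)$ with probability at most $(2k\ell/n)^\ell$. The expected number of such sets is at most $(2ek)^\ell$. The nonempty sets thus contribute $O(1/k)$ in expectation, and Markov's inequality applies.

(N4) The terms in which the minimum is $h$ add up to at most $U\rho^{h/2}=o(1)$. For the other terms, fix $\Delta$ with support $D$ of size $\ell<\theta n$. It lies in $\mathcal D$ with probability at most $(2k\ell/n)^\ell$. Independently, each of the at least $n/2$ agents outside $D$ reads a member of $D$ with probability at least $\frac12\min(1,k\ell/n)$. Hence $E\rho^{|\mathrm{Rd}(\Delta)|/2}\le e^{-c_0\min(n,k\ell)}$, where $c_0=(1-\sqrt\rho)/4$. In expectation, the sizes $\ell\le n/k$ contribute at most $\sum_{\ell\ge1}(2e\sigma ke^{-c_0k})^\ell$, and the larger sizes at most $Ue^{-c_0n}$. Both bounds are $o(1)$, and Markov's inequality applies again. ■

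## 3 Existence of Equilibria Under Taxation Schemes Without Inhibition

**Definition 3 (Exposed agent).** In a fixed game, agent $i$ is **exposed** if, for every entry $(a,z)$ and a uniformly random target $t$,
$$\Pr_t[\,t\text{ has exactly one NE, and it displays the entry }(a,z)\text{ of }i\,]\ \ge\ 2^{-w}/4 .$$

**Theorem 1.** *There is a constant $q_0=q_0(d,p)$ with the following property. Let $k\to\infty$ and $k=o(n)$, and let the game be $q_0$-wise random. Then w.h.p. all but $o(n)$ agents are exposed. Moreover, w.h.p. every agent is exposed in each of these cases:*

1. *$k\ge\log n$;*
2. *the game is fully random and $dk\ge(1+\varepsilon)\log\log n$ for a fixed $\varepsilon>0$.*

The proof takes the rest of this section. We count tuples of up to four equilibria and then apply inclusion–exclusion. Each count is expanded as a sum over sets of agents. Large sets are negligible by a second moment argument, which is where games such as Example 2 are excluded. Small sets are controlled using the expansion of the network.

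Fix $\zeta\in(0,1/4]$, small enough in Case 2 that $(1-2\zeta)(1+\varepsilon)>1$. Fix a network satisfying (N1)–(N4), and write $E_G$ for expectation over the tables. Put
$$\eta=2^{-\sqrt k},\qquad m=\lfloor\delta n/k\rfloor-1,\qquad B=\kappa^{-5}.$$
Note that $m=o(n)$, $km\ge\delta n/2$ and $2^w=e^{o(n)}$.

### 3.1 Tables with Small Bias

A **test function** of agent $j$ is specified by a set $P\subseteq N(j)$ with $|P|\ge(1-\zeta)k$, an assignment $u\in\Sigma^{N(j)\setminus P}$, actions $c,a\in\Sigma$, and a set $O\subseteq\Sigma^{N(j)}$ that is either $\{0\}$ or $\{0,v\}$ with $v\ne0$. It is the function
$$\xi(y)=\prod_{o\in O}\frac{\mathbf 1[f_j((y,u)\oplus o,\,c)=a]}{K(c,a)}-1\qquad(y\in\Sigma^P).$$
For $t\in\Sigma^P$, let $(K\xi)(t)$ be the mean of $\xi(y)$ when the coordinates $y_l$ are drawn independently from $K(t_l,\cdot)$. The **bias** of $\xi$ is the average of $|(K\xi)(t)|$ over all $t$. Agent $j$ is **good** if all its test functions have bias at most $\eta$.

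**Lemma 2.** *For a suitable $q_0(d,p)\ge16\sigma$, an agent fails to be good with probability at most $4^{-k}$. In a fully random game, this probability is at most $\exp(-2^{(1-2\zeta)dk})$.*

**Proof.** An agent has at most $2^k\sigma^{2k+2}$ test functions. Choose an even integer $\nu\ge8$ with $2\sigma^2\rho^{\nu/4}\le1/8$, and let $q_0=2\nu\sigma$. Any $2\nu$ distinct rows of a table are then independent.

Fix $\xi$. Call $y$ and $y'$ *linked* if $\xi(y)$ and $\xi(y')$ consult a common row. This is an equivalence relation with classes of size at most two. We have $E_G\,\xi(y)=0$ and $|\xi|\le\kappa^{-2}$. So $E_G[\xi(y^1)\cdots\xi(y^\nu)]$ vanishes unless each $y^s$ is linked to another, in which case at least $\nu/2$ of them are linked to an earlier one.

Draw the $y^s$ independently from the distribution defining $(K\xi)(t)$. Each point has probability at most $\rho^{k/2}$, so the last event has probability at most $2^\nu(2\nu\rho^{k/2})^{\nu/2}$. Hence $E_G[(K\xi)(t)^\nu]=O(\rho^{\nu k/4})$. By Jensen's inequality, the $\nu$-th moment of the bias obeys the same bound. Markov's inequality and a union bound give failure probability $O(8^{-k}\eta^{-\nu})\le4^{-k}$.

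For the second claim we use the inequality of McDiarmid [1989]: if changing the $l$-th of several independent inputs changes a function by at most $c_l$, then the function exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_l c_l^2)$. The moment bound shows that the mean bias is at most $\eta/2$. The bias depends on at most $2\sigma^{|P|}$ rows. A row affects at most two values of $\xi$, and $K$ is doubly stochastic, so a row changes the bias by at most $2\kappa^{-2}\sigma^{-|P|}$. The bias therefore exceeds $\eta$ with probability at most $\exp(-\eta^2\kappa^4\sigma^{|P|}/16)$. Since $\sigma^{|P|}\ge2^{(1-\zeta)dk}$, a union bound finishes the proof. ■

### 3.2 Counting Tuples of Equilibria

For $r\ge1$, draw $X=(t,x^1,\dots,x^r)$ independently of the game as follows. The target $t$ is uniform. Given $t$, all the actions $x^s_j$ are independent, and $x^s_j$ has distribution $K(t_j,\cdot)$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $X$. The **columns** $(t_j,x_j^1,\dots,x_j^r)$ are independent, and each $x^s$ is uniform. Define
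$$W^\circ_j(X)=\prod_{s=1}^r\frac{\mathbf 1[f_j(x^s_{N(j)},t_j)=x^s_j]}{K(t_j,x^s_j)} .$$
For every game and every property $\mathcal A$ of $X$,
$$\mathbf E\Big[\mathbf 1_{\mathcal A}\prod_jW^\circ_j\Big]=E_t\,\#\{(x^1,\dots,x^r):\text{each }x^s\text{ is an NE for }t,\text{ and }\mathcal A\text{ holds}\}.\tag{2}$$
If the $r$ rows consulted by $W_j^\circ$ are distinct and $r\le16$, then $E_GW^\circ_j=1$.

Let $Z(t)$ be the number of NE for $t$. We begin with two rough estimates.

**Lemma 3.** *(a) $E_GE_t\,Z(t)^r\le e^{o(n)}$ for $r\le16$. (b) Let $t,t'$ be independent uniform targets, and let $\mathcal E$ be the event that some NE for $t$ is close to some NE for $t'$. Over the tables and the targets, $\Pr[\mathcal E]\le e^{-\Omega(n)}$.*

**Proof.** (a) Let $Z_0$ be the size of a maximal separated set of NE, and let $S$ be the number of separated $r$-tuples of NE. Then $Z\le UZ_0$ and $Z_0^r\le r^r(1+S)$. If $X$ is separated, then by (N2) at most $r^2\theta n$ agents consult some row twice. For these agents $W_j^\circ\le\kappa^{-r}$. By (2) and the independence of the tables, $E_GE_tS\le\kappa^{-r^3\theta n}=e^{o(n)}$.

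(b) Let $\varphi(x)=\Pr_t[x\text{ is an NE for }t]$. Then
$$\Pr[\mathcal E]\le E_G\sum_{x,x'\text{ close}}\varphi(x)\varphi(x')\le U\sum_xE_G\,\varphi(x)^2=U\beta^n .$$
Here $\beta=\Pr[b(R,c)=b(R,c')]$ for a random row $R$ and independent uniform $c,c'\in\Sigma$. The two responses differ when $R=\Sigma$ and $c\ne c'$, so $\beta<1$. ■

A **task** consists of an agent $i$, an entry $(a,z)$, a number $r\le4$, and possibly a **mark** $(s_0,\Delta)\in\{1,\dots,r\}\times\mathcal D$. For an unmarked task, let $H=\emptyset$. For a marked task, let $H=H(i,\Delta)$ consist of the first $h$ agents of $\mathrm{Rd}(\Delta)\setminus\{i\}$, or all of them if there are fewer. Put $W_j=W_j^\circ$ for $j\notin H$, and
$$W_j=W_j^\circ\cdot\frac{\mathbf 1[f_j((x^{s_0}\oplus\Delta)_{N(j)},t_j)=x_j^{s_0}]}{K(t_j,x_j^{s_0})}\qquad\text{for }j\in H.$$
Let $\mathcal I$ be the event that $t_i=a$ and $x^1_{N(i)}=z$. It has probability $2^{-w}$. The **value** of the task is
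$$Y=\mathbf E\Big[\mathbf 1_{\rm sep}\prod_jW_j\ \Big|\ \mathcal I\Big],$$
where $\mathbf 1_{\rm sep}$ indicates that $(x^1,\dots,x^r)$ is separated. By (2), the value has the following meaning.

- **(V1)** For an unmarked task, $2^{-w}Y$ is the average over $t$ of the number of separated $r$-tuples of NE whose first member displays the entry $(a,z)$ of $i$.
- **(V2)** For a marked task, the average number of such tuples for which $x^{s_0}\oplus\Delta$ is also an NE is at most $2^{-w}\rho^{|H|}Y$. Indeed, $\Delta_j=0$ for $j\in H$, so on these tuples each additional factor is at least $1/\rho$.

Write $W_j=1+g_j$, so that $|g_j|\le B$. For $A\subseteq V$, let $Y_A=\mathbf E[\prod_{j\in A}g_j\mid\mathcal I]$. Note that $Y_\emptyset=1$.

### 3.3 The Contribution of Large Sets

**Lemma 4.** *W.h.p. every task satisfies $|Y-\sum_{|A|\le m}Y_A|\le1/n$.*

**Proof.** There are $e^{o(n)}$ tasks. By Markov's inequality, it suffices to show that the difference has second moment $e^{-\Omega(n)}$, uniformly over tasks.

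Expand $\prod_j(1+g_j)=L+M$, where $L$ collects the terms $\prod_{j\in A}g_j$ with $|A|\le m$ and $M$ collects the others. Since $m=o(n)$, we have $|L|\le e^{o(n)}$. The difference equals
$$2^w\,\mathbf E[\mathbf 1_{\mathcal I}\mathbf 1_{\rm sep}M]-2^w\,\mathbf E[\mathbf 1_{\mathcal I}(1-\mathbf 1_{\rm sep})L].$$
Two of the profiles $x^s$ agree at each agent independently with probability at most $\rho$. So $X$ fails to be separated with probability at most $6U\rho^{(1-\theta)n}$, and the second term is $e^{-\Omega(n)}$ in absolute value for every game.

For the first term, let $X'=(t',x'^1,\dots,x'^r)$ be an independent copy of $X$. It suffices to prove
$$\mathbf E\Big[\mathbf 1_{\rm sep}(X)\,\mathbf 1_{\rm sep}(X')\,\big|E_G[M(X)M(X')]\big|\Big]\le e^{-\Omega(n)}.\tag{3}$$
Let $\mathcal C$ be the event that some $x^s$ is close to some $x'^{s'}$. We split (3) according to $\mathcal C$.

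*Outside $\mathcal C$.* Let $J$ be the set of agents $j$ for which two of the rows consulted by $W_j(X)$ and $W_j(X')$ coincide. The $2r\le8$ profiles $x^s,x'^s$ together form a separated tuple, so (N2) gives $|J|\le28\theta n+h=o(n)$. For $j\notin J$, the variables $g_j(X)$ and $g_j(X')$ are independent and have mean zero over the table of $j$. When $M(X)M(X')$ is multiplied out, only pairs of sets $A,A'\subseteq J$ survive $E_G$. Hence
$$\big|E_G[M(X)M(X')]\big|\le(1+B)^{2|J|}\,\mathbf 1[|J|>m]\le e^{o(n)}\,\mathbf 1[|J|>m].$$

It remains to bound $\mathbf P(|J|>m)$. Including the two shifted by $\Delta$, at most ten profiles are consulted. If $|J|>m$, then some pair of them causes a coincidence at $m'=\lceil m/45\rceil$ agents. This pair is not a profile and its own shift, because shifts are consulted only by members of $H$, who read the support of $\Delta$. Any other pair agrees at each agent independently with probability at most $\rho$. By (N1), any $m'$ agents together read at least $km'/2=\Omega(n)$ agents. Therefore
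$$\mathbf P(|J|>m)\le45\binom n{m'}\rho^{km'/2}\le e^{-\Omega(n)} .$$

*On $\mathcal C$.* Let $\Pi=\prod_jW_j^\circ$. The additional factors of a marked task multiply to at most $\kappa^{-h}$, so $|M|\le e^{o(n)}(1+\Pi)$. It suffices to show that
$$E_G\,\mathbf E\big[\mathbf 1_{\mathcal C}\,(1+\Pi(X)+\Pi(X')+\Pi(X)\Pi(X'))\big]\le e^{-\Omega(n)}.$$
Given either copy, $\mathcal C$ has probability at most $16U\sigma^{-n}$, since the profiles of the other copy are uniform. Also $E_G\mathbf E\,\Pi=E_GE_tZ^r\le e^{o(n)}$. This handles the first three summands. By (2) and the Cauchy–Schwarz inequality, the last summand contributes at most
$$E\big[Z(t)^rZ(t')^r\mathbf 1_{\mathcal E}\big]\le\big(E\,Z(t)^{4r}\big)^{1/2}\Pr[\mathcal E]^{1/2},$$
with expectations over tables and targets. This is $e^{-\Omega(n)}$ by Lemma 3. ■

### 3.4 The Contribution of Small Sets

For a given task, let $Q=N(i)\cup H$, and call $A$ **rooted** if $A\subseteq N(A)\cup Q$. Put $\mu_j=\eta$ if $j$ is good, and $\mu_j=1$ otherwise.

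**Lemma 5.** *If $A$ is not rooted, then $Y_A=0$. If $A$ is rooted and $1\le|A|\le m$, then there is a set $A'\subseteq A$, determined by the network, $i$ and $A$, such that $|A'|\ge|A|/3$ and*
$$|Y_A|\le(4B)^{|A|}\prod_{j\in A'}\mu_j.\tag{4}$$

**Proof.** Suppose $j\in A\setminus(N(A)\cup Q)$. The actions $x^1_j,\dots,x^r_j$ occur neither in $\mathcal I$ nor in any factor other than $g_j$. Averaging over them with everything else fixed turns $W_j=W_j^\circ$ into 1. So $Y_A=0$.

Now let $A$ be rooted with $1\le|A|\le m$, and put $A^+=A\cup\{i\}$. The set $\{i\}$ is not rooted, so $|A^+|\ge2$. For $j\in A^+$, call $l\in N(j)$ a *private input* of $j$ if $l\notin A^+$ and no other member of $A^+$ reads $l$.

By (N1), the deficit $k|A^+|-|N(A^+)\setminus A^+|$ is at most $\zeta k|A^+|/16$. A pair $(j,l)$ with $j\in A^+$ and $l\in N(j)\cap A^+$ adds 1 to the deficit. An outside agent read by $s\ge2$ members adds $s-1\ge s/2$. So at most $\zeta k|A^+|/8$ pairs are not private, and at most $|A^+|/8$ members have fewer than $(1-\zeta)k$ private inputs. Let $A'$ consist of the remaining members other than $i$. Then $|A'|\ge\frac78|A^+|-1\ge|A|/3$.

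Condition on all columns except those of the private inputs of members of $A'$. This determines $\mathcal I$ and every $g_j$ with $j\in A\setminus A'$. It also makes the $g_j$ with $j\in A'$ independent.

Let $j\in A'$ have the set $P$ of private inputs. Then $W_j=\prod_{s=1}^r(1+\xi_s(x^s_P))$ for test functions $\xi_s$ of $j$. Here $O=\{0,\Delta_{N(j)}\}$ if $j\in H$ and $s=s_0$, and $O=\{0\}$ otherwise. The $x^s_P$ are independent given $t_P$. So the conditional mean of $g_j$ is the average over $t_P$ of
$$\prod_s\big(1+(K\xi_s)(t_P)\big)-1 .$$
By telescoping, this expression has absolute value at most $B\sum_s|(K\xi_s)(t_P)|$. If $j$ is good, the conditional mean is thus at most $4B\eta$ in absolute value. Every other factor is at most $B$ in absolute value, which gives (4). ■

Let $\Lambda(i,H)$ be the sum of the right side of (4) over the rooted sets with $1\le|A|\le m$. It does not depend on $(a,z)$, $r$ or $s_0$. Define
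$$\mathrm{Err}_i=\Lambda(i,\emptyset)+\sum_{\Delta\in\mathcal D}\rho^{|H(i,\Delta)|}\big(1+\Lambda(i,H(i,\Delta))\big).$$

**Lemma 6.** *There is a sequence $\varepsilon_n\to0$ such that, for every $i$, $E_G\,\mathrm{Err}_i\le\varepsilon_n$, and $\mathrm{Err}_i\le\varepsilon_n$ whenever all agents are good.*

**Proof.** $\mathrm{Err}_i$ is a multilinear polynomial in the $\mu_j$ with nonnegative coefficients. The $\mu_j$ are independent, and their means are at most $2\eta$ by Lemma 2. Both claims follow if the polynomial is $o(1)$, uniformly in $i$, when every $\mu_j$ is replaced by $2\eta$.

Put $\lambda=k^{-2}$, and give a set $A$ the weight $\lambda^{|A|}$. Since $4B(2\eta)^{1/3}\le\lambda$, after the replacement $1+\Lambda(i,H)$ is at most the total weight of the rooted sets.

Given a rooted $A$, let $A_1$ consist of the members reachable from $A\cap Q$ by steps within $A$ from an agent to one that it reads. Let $A_2=A\setminus A_1$. Each member of $A_2$ has a reader in $A$, and this reader cannot lie in $A_1$. So $A_2\subseteq N(A_2)$, and by (N3) the possible sets $A_2$ have total weight $1+o(1)$.

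The set $A_1$ is the vertex set of a forest with roots in $Q$, in which the children of $j$ lie in $N(j)$. The possibly empty trees with a given root and at most $\ell$ levels have total weight at most $F_\ell$, where $F_0=1$ and $F_{\ell+1}=1+\lambda F_\ell^k$. As $(1+2\lambda)^k\le2$, induction gives $F_\ell\le1+2\lambda$. Hence
$$1+\Lambda(i,H)\le(1+o(1))(1+2k^{-2})^{k+|H|}.$$
It follows that $\Lambda(i,\emptyset)=o(1)$ and $\rho^{|H|}(1+\Lambda(i,H))\le2\rho^{|H|/2}$. Since $|H(i,\Delta)|\ge\min(h,|\mathrm{Rd}(\Delta)|)-1$, the sum over $\Delta$ is $o(1)$ by (N4). ■

### 3.5 Proof of Theorem 1

Fix a target $t$ and an NE $x$. Let $n_r$ be the number of separated $r$-tuples of NE that begin with $x$. Let $n_r^*$ be the number of these tuples that have a non-isolated member. We claim that
$$\mathbf 1[Z(t)=1]\ \ge\ n_1-n_2+\frac{n_3}2-\frac{n_4}6-\sum_{r=1}^4n_r^*.\tag{5}$$

If $x$ is not isolated, then $n_r^*=n_r$ for all $r$, and the right side is at most 0. Suppose $x$ is isolated, and let $v$ be the number of other isolated NE. Then $n_r-n_r^*=(r-1)!\binom v{r-1}$, and $n_2^*$ is the number of non-isolated NE. The right side of (5) is at most
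$$1-v+\binom v2-\binom v3-n_2^*\ \le\ \mathbf 1[v=0]-n_2^*,$$
because the alternating sum equals $-\binom{v-1}3$ for $v\ge1$. This bound is at most 1, and it is positive only if $x$ is the only NE. So (5) holds.

Assume the conclusion of Lemma 4. By Lemma 5, every task satisfies $|Y-1|\le\Lambda(i,H)+1/n$. Sum (5) over the NE that display the entry $(a,z)$ of $i$, average over $t$, and multiply by $2^w$.

By (V1), each $n_r$ becomes a number within $\mathrm{Err}_i+1/n$ of 1. A tuple counted by $n_r^*$ has a member $x^{s_0}$ such that $x^{s_0}\oplus\Delta$ is an NE for some $\Delta\in\mathcal D$. By (V2), $n^*_r$ becomes at most $2r\,\mathrm{Err}_i$. Thus, for all $i$ and $(a,z)$,
$$2^w\Pr_t[Z(t)=1\text{ and the NE displays }(a,z)]\ \ge\ \frac13-O(\mathrm{Err}_i+1/n).$$
For large $n$, every agent with $\mathrm{Err}_i$ below a suitable positive constant is therefore exposed. By Lemma 6, the expected number of agents that violate this bound is $O(\varepsilon_nn)$. Markov's inequality gives the first assertion.

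In Cases 1 and 2, Lemma 2 and the choice of $\zeta$ show that each agent fails to be good with probability $o(1/n)$. So w.h.p. all agents are good, and Lemma 6 gives $\mathrm{Err}_i\le\varepsilon_n$ for all $i$. ■

## 4 Goal Inference Algorithms

The algorithm inhibits no agent, and all its queries can be fixed in advance.

---

**Algorithm 1:** Inference from random taxes.

1. Draw $T$ independent uniform targets $t$ and issue the schemes $\tau_t$.
2. For each response that contains an NE $x$ and each agent $i$, record the entry $\gamma_i(t_i,x_{N(i)})$ given by (1).
3. Output the recorded entries.

---

Every recorded entry is correct. The analysis uses only queries with a unique NE, so the guarantees below hold however the agents select among equilibria. Probabilities refer to both the game and the targets.

**Theorem 2.** *Let the game be fully random, with $k\to\infty$ and $k=o(n)$.*

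1. *With $T=8w2^w$, Algorithm 1 w.h.p. infers all but $o(n)$ goals completely.*
2. *If $dk\ge(1+\varepsilon)\log\log n$ for a fixed $\varepsilon>0$, then with $T=\lceil8\cdot2^w(w+\ln n)\rceil$ it w.h.p. infers every goal.*

**Proof.** A given entry of an exposed agent is missed with probability at most $\exp(-T2^{-w}/4)$. In Part 1, the table of an exposed agent is thus incomplete with probability at most $2^we^{-2w}=o(1)$. Theorem 1 and Markov's inequality give the claim. In Part 2, all agents are exposed w.h.p., and then some entry is missed with probability at most $n2^we^{-2w}n^{-2}\le1/n$. ■

Part 1 also has a consequence for goals of bounded size. For these, the number of queries does not depend on $n$.

**Corollary 1.** *For each $\alpha>0$ there is $k_0=k_0(\alpha,d,p)$ such that the following holds for every fixed $k\ge k_0$ and all large $n$. On a fully random game, $8w2^w$ queries infer at least $(1-\alpha)n$ goals with probability at least $1-\alpha$.*

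**Proof.** Otherwise the statement fails at pairs $(k_l,n_l)$ with both coordinates strictly increasing and $n_l\ge k_l^2$. Setting $k(n)=k_l$ for $n_l\le n<n_{l+1}$ contradicts Theorem 2. ■

**Special classes of Boolean functions.** Theorem 1 needs only bounded independence. It therefore applies to some goals with short formulas, and for these the PRINCIPAL need not see every entry.

**Theorem 3.** *Let $\log n\le k=o(n)$.*

1. *Suppose the game is $q_0$-wise random and its goals lie in a known class $\mathcal F$, any two members of which differ on at least a fraction $\alpha$ of the entries. Then w.h.p. the output of Algorithm 1 with $T=\lceil(4/\alpha)(\ln|\mathcal F|+2\ln n)\rceil$ determines every goal.*
2. *Fix $\ell\ge q_0(d,1/2)$, and let the goals be independent uniform multilinear polynomials over $\mathbb F_2$ of degree at most $\ell$. Then w.h.p. all goals are inferred without inhibition, using $O(k^\ell)$ queries and polynomial time.*

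**Proof.** By Theorem 1, w.h.p. all agents are exposed. A wrong candidate for $\gamma_i$ is then refuted by each query with probability at least $\alpha/4$. Some wrong candidate survives with probability at most $n|\mathcal F|e^{-\alpha T/4}\le1/n$.

For Part 2, take any $\ell+1$ distinct inputs. For each of them, some product of at most $\ell$ literals is 1 there and 0 on the others. So the values of a uniform polynomial on these inputs are independent uniform bits, and the game is $q_0$-wise random. Distinct polynomials of degree at most $\ell$ differ on at least a fraction $2^{-\ell}$ of the inputs; this is the minimum distance of the Reed–Muller code [MacWilliams and Sloane, 1977]. Also $\ln|\mathcal F|=\Theta(k^\ell)$ and $\ln n\le k$. Part 1 now gives the query bound, and Gaussian elimination finds the coefficients. ■

For comparison, the coloring method with membership queries has the bound $\chi q^*$, where $q^*=\Theta(k^\ell)$ for these polynomials. Some agent has at least $k$ readers, so $\chi\ge k+1$. If $k\ge2\sqrt{n\ln n}$, then w.h.p. all the sets $N(i)$ intersect pairwise and $\chi=n$. On these games, Theorem 3 saves the factor $\chi$ as well as dispensing with inhibition.

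## 5 Limits of Goal Inference

Call two games on the same network **indistinguishable** if, under every taxation scheme without inhibition, they have the same NE and the same agents achieve their goals in each NE. The next result shows that the threshold $\log\log n$ in Theorem 2 is sharp, and that some upper bound on $k$ is needed.

**Proposition 1.** *There are constants $C,c_1>0$, depending on $d$ and $p$, such that a fully random game has the following properties w.h.p.*

1. *If $dk\le\log\log n-C$, then some goal can be changed so that the resulting game is indistinguishable from the original.*
2. *If $k\ge(1-c_1)n$, then this is true of every goal.*

**Proof.** Call $x$ *stable for $j$* if $R_j(x_{N(j)})$ is empty or contains $x_j$. Every NE is stable for all agents. Call row $z$ of agent $i$ *dead* if no profile with $x_{N(i)}=z$ is stable for all agents other than $i$. Changing a dead row yields an indistinguishable game. Indeed, neither game has an NE with $x_{N(i)}=z$, and the row plays no role at other profiles.

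For Part 1, call an agent *stubborn* if all its rows equal $\{0\}$. This has probability $\pi_0^{\sigma^k}$, where $\pi_0=p(1-p)^{\sigma-1}$. For large $C$ this is at least $n^{-1/2}$, so w.h.p. at least $\sqrt n/2$ agents are stubborn. Given the tables, each agent then independently reads a stubborn agent with probability $\Omega(n^{-1/2})$. So w.h.p. some $i$ reads a stubborn $j$, and every row of $i$ with $z_j\ne0$ is dead.

For Part 2, a given profile is stable for a given agent with probability $\pi_1=p+(1-p)^\sigma<1$. If $i$ has no dead row, then at least $\sigma^k$ profiles are stable for all other agents. By Markov's inequality, this has probability at most $\sigma^{n-k}\pi_1^{n-1}$. Choose $c_1$ with $\sigma^{c_1}\pi_1<1$ and take a union bound over $i$. ■

The next bound shows that Theorem 2 is optimal up to a factor $O(k+\log n)$, and Part 2 of Theorem 3 up to a constant factor.

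**Proposition 2.** *Let $k\to\infty$. Suppose an algorithm infers at least half of the goals with probability at least $1/2$. Even if it is adaptive and may inhibit agents, it needs $\Omega(2^w)$ queries on fully random games and $\Omega(k^\ell)$ queries on uniform polynomials of degree at most a fixed $\ell\ge1$.*

**Proof.** Fix a deterministic rule for selecting equilibria. Fix also the network and the algorithm's coins so that the success probability remains at least $1/2$. A query has at most $2^{(d+2)n}$ possible responses, so $T$ queries lead to at most $2^{(d+2)nT}$ outputs.

Suppose no table has probability greater than $2^{-s}$. A fixed output is correct for at least half of the agents with probability at most $2^{n-sn/2}$. Hence $T\ge(s/2-2)/(d+2)$. In the two cases we may take $s=\Omega(2^w)$ and $s=\Omega(k^\ell)$. ■

## 6 Inference with Limited Information

Suppose now that a response shows the NE but not who achieved their goals. Let $R_i^+(z)=R_i(z)$ if this row is nonempty, and $R_i^+(z)=\Sigma$ otherwise. The best responses of agent $i$ are always the cheapest actions in $R_i^+(z)$. These sets therefore determine the NE under every query, and nothing beyond them can be learned.

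**Proposition 3.** *Under the assumptions of Theorem 2 and with the same numbers of queries, limited responses w.h.p. determine all the sets $R_i^+(z)$ for all but $o(n)$ agents in Part 1, and for every agent in Part 2.*

**Proof.** If an NE $x$ displays the entry $(a,z)$ of $i$, then $a\in R_i^+(z)$ exactly when $x_i=a$. Use this test in place of (1). The proof of Theorem 2 is unchanged. ■

In the setting of Part 2, a PRINCIPAL who can only tax and observe actions thus learns the set of equilibria of every taxation scheme.

## 7 Future Work

Our proofs rely on exact independence among any few rows of a table. They do not cover threshold goals, or small random perturbations of arbitrary goals. The networks we treat have few short cycles, and it would be useful to know what happens when dependence between agents is mutual or when the network is unknown. Finally, we have not located the second threshold, which lies between $k=o(n)$ and $k=(1-c_1)n$.
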